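\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Prior-Free Mechanism Design for Fresh Data Acquisition with I.I.D.\ Regular Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A destination that buys updates from strategic sources trades its \textit{age-of-information} (AoI) cost against its payments. The optimal mechanism for this problem needs the distribution of the sources' private sampling costs. We determine how much the destination loses without it. We assume i.i.d.\ costs with a non-decreasing virtual cost, and allow any continuous, strictly increasing AoI cost that vanishes at zero. The destination has $k$ extra sources and $N$ samples of the cost, and competes with the optimal mechanism for $n$ sources. When update frequencies are unconstrained, we prove three results. (i) If $k=0$, no truthful mechanism has a finite approximation ratio, for any $N$. (ii) The second-price mechanism is at least as good as the optimum under every such distribution if and only if $n+k\ge\Lambda n$, where $\Lambda$ is an explicit function of the AoI cost. Doubling the market suffices for every convex AoI cost, and this mechanism needs the full doubling for the linear one. (iii) For $k\ge1$, we give a formula for the best ratio of any truthful mechanism, tight up to absolute constants for every AoI cost, and a dominant-strategy mechanism that attains it. For linear AoI the ratio is $\Theta((1+n/(k+N))^{1/4})$. Under a common frequency limit, linearly many extra sources still match the optimum whenever $\Lambda$ is finite, and the best sample-free ratio for power AoI costs keeps its order.
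\end{abstract}

\section{Introduction}

Real-time services lose value as their data grow old, and the \textit{age-of-information} (AoI) \cite{Kaul} measures this staleness. Often the data come from self-interested sources, each of which knows privately what an update costs to produce. Zhang, Arafa, Wei, and Berry \cite{ZAWB} modeled such a market and derived the mechanism that minimizes the destination's AoI cost plus its payments.

That mechanism sets the update rate from the sources' virtual costs, so it needs both the distribution function and the density of the sampling costs. A new platform has neither. Designing mechanisms without this knowledge is the first open direction listed in \cite{ZAWB}. The experiments there also suggest that a second-price mechanism, which uses no prior, is close to optimal when there are many similar sources. This leads to our first question.

\begin{question}\label{Q1}
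Can competition among sources replace knowledge of their cost distribution, and how much competition does it take?
\end{question}

\subsection{Challenges and Solution Approach}

For the sale of one item to i.i.d.\ regular bidders, the answer is classical. The second-price auction with $n+1$ bidders earns at least as much as the optimal auction with $n$ \cite{BK}. With no extra bidder it still earns a fraction $1-1/n$ of the optimum \cite{Hartline}.

Both conclusions fail for fresh data. The destination must choose how often to update as well as whom to hire. The right rate depends on the information rent owed to cheaper types, and those types may be absent from the realized market. Two distributions can then produce the same reports and call for very different rates. We show that this makes the loss unbounded without extra sources, so we also ask:

\begin{question}\label{Q2}
With a given number of extra sources and past cost samples, what is the best guarantee of any truthful mechanism?
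\end{question}

We study both questions for i.i.d.\ regular costs and a continuous, strictly increasing AoI cost $g$ with $g(0)=0$. The destination has $n+k$ sources and $N$ samples, and is compared with the optimal mechanism for $n$ sources. Our contributions are listed below. The first three assume that update frequencies are unconstrained.
\begin{itemize}
\item \emph{Impossibility without Extra Sources.} If $k=0$, every truthful prior-free mechanism has an infinite approximation ratio, for all $g$, $n$, and $N$ (Theorem \ref{T1}).
\item \emph{Exact Competition Threshold.} The second-price mechanism matches the optimum under every regular prior if and only if $n+k\ge\Lambda_g n$. The constant $\Lambda_g$ is determined by the ratio of average to peak AoI cost. It is at most $2$ for convex $g$ and equals $1+1/\alpha$ for $g(x)=x^\alpha$ (Theorem \ref{T2}).
\item \emph{Order-Optimal Mechanism Design.} For $k\ge1$, the best ratio of any truthful mechanism is between $1/11$ and $20$ times an explicit quantity $\rho_g(1+n/(k+N))$ (Theorem \ref{T3}). Thus samples and extra sources are interchangeable up to a constant factor in the ratio, except that no number of samples replaces the first extra source.
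\item \emph{Update Frequency Constraints.} Under any common frequency limit, a uniform-price mechanism with at least $32\Lambda_g^2n$ sources matches the optimum (Theorem \ref{T4}). For power AoI costs and no samples, the best ratio has the same order as without the limit (Theorem \ref{T5}).
\end{itemize}

Section \ref{Relate} reviews related work and Section \ref{Model} states the model. Sections \ref{Second} and \ref{Optimal} answer Questions \ref{Q1} and \ref{Q2}. Section \ref{Cap} treats frequency limits, Section \ref{PC} evaluates the guarantees for specific AoI costs, and Section \ref{Conc} concludes. Proofs are in the appendices.

\section{Related Work}\label{Relate}

\textbf{Age-of-Information:} The closest work is \cite{ZAWB}, from which we take the model, the reduction to equally spaced updates, the Bayesian optimum, and the second-price benchmark. That paper compares the last two for uniform and truncated exponential costs. Wang, Gao, and Huang \cite{WGH} study the efficiency of fresh status markets with time-varying private information.

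\textbf{Optimal Mechanism Design:} The virtual cost method is due to Myerson \cite{Myerson}. Baron and Myerson \cite{BM} and Dasgupta and Spulber \cite{DS} applied it to the purchase of a variable quantity under a known prior. Bergemann, Heumann, and Morris \cite{BHM} remove the prior for a single supplier and find the best guaranteed share of the efficient surplus for utilities $q^\sigma/\sigma$ with $0<\sigma<1$. Ray, Mandal, and Narahari \cite{RMN} give prior-free procurement auctions for a profit objective. These surplus and profit guarantees do not bound the ratio of overall costs.

\textbf{Approximately Optimal Mechanism Design:} Trading knowledge of the prior for extra bidders is the idea of Bulow and Klemperer \cite{BK}. The number of bidders needed is called the competition complexity \cite{Eden}, and Babaioff, Feng, and Luo \cite{BFL} give recent sharp bounds for a fixed supply of identical units. Related directions include design from samples \cite{DRY}, optimal prior-independent auctions for two bidders \cite{HJL}, and risk-averse sellers \cite{SY}; see the survey \cite{Hartline}. In our problem the buyer chooses the quantity against a convex loss. To our knowledge, neither the exact threshold nor the best ratio was known in this setting. We follow \cite{ZAWB} in saying \textit{prior-free} for what this literature calls prior-independent.

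\textbf{Information Acquisition:} Chen and Zheng \cite{CZ} buy data for mean estimation without knowing the cost distribution. Hu, Wainwright, and Bates \cite{HWB} analyze a second-score auction that also chooses the sample size, and compare it with the first best. With known and equal data qualities, their objective is our linear AoI objective and their auction is the benchmark of \cite{ZAWB}, so Theorem \ref{T2} applies to it.

\section{System Model and Problem Formulation}\label{Model}

\subsection{System Model}

\subsubsection{Data Updates and AoI Cost}
One destination requests updates from $I$ sources, and updates arrive instantly. When the latest update has age $x$, the destination incurs cost at rate $g(x)$. Throughout, $g$ is continuous and strictly increasing with $g(0)=0$, and $G(x)\triangleq\int_0^xg(t)\,dt$.

By \cite[Lemma 1]{ZAWB}, equal spacing and flat prices are without loss. An outcome is therefore an update rate $f_i\in[0,f_{\max}]$ and a payment rate $h_i$ for each source $i$. We take $f_{\max}=\infty$ except in Section \ref{Cap}. The time-average AoI cost at aggregate rate $f$ is
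\begin{align}
V(f)\triangleq fG(1/f),\qquad V(0)\triangleq\lim_{x\to\infty}g(x).
\end{align}
Since $-V'(1/x)=xg(x)-G(x)$ is positive, continuous, and strictly increasing in $x$, the function $V$ is strictly convex and strictly decreasing. It tends to $0$ as $f\to\infty$.

\subsubsection{Destination's Demand}
At a price $p>0$ per update, the destination's least overall cost and its preferred rate are
\begin{align}
H(p)\triangleq\min_{f\ge0}\,[V(f)+pf],\qquad D(p)\triangleq\arg\min_{f\ge0}\,[V(f)+pf].
\end{align}
The demand $D$ is continuous, is strictly decreasing while positive, and falls from $\infty$ to $0$. By the envelope theorem, $H(p)=\int_0^pD(z)\,dz$, and we set $H(0)=0$. Hence $H$ is concave, non-decreasing, and positive on $(0,\infty)$. We use the following facts repeatedly:
\begin{align}
pD(p)\le H(p),\qquad H(p)/p\ \text{is non-increasing},\qquad \lim_{p\to\infty}H(p)/p=0.\label{facts}
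\end{align}
If $D(p)=1/x$, then $p=xg(x)-G(x)$ and $H(p)=g(x)$. For $g(x)=x^\alpha$ with $\alpha>0$,
\begin{align}
H(p)=\left[(1+1/\alpha)p\right]^\beta,\qquad\beta\triangleq\alpha/(1+\alpha).\label{power}
\end{align}

\subsubsection{Sampling Costs and Private Information}
Source $i$ privately knows its cost $c_i$ per update and has payoff $h_i-c_if_i$. The costs are i.i.d.\ with distribution function $\Gamma$. We call $\Gamma$ \textit{regular} if it has a positive density $\gamma$ on a compact support interval in $(0,\infty)$ and its virtual cost $\phi(c)\triangleq c+\Gamma(c)/\gamma(c)$ is non-decreasing. We write $c_{(j)}$ for the $j$-th smallest cost.

\subsection{Mechanism Design with a Known Prior}

A mechanism $m=(\bs f,\bs h)$ maps reported costs to outcomes, possibly at random. It is incentive compatible (IC) if truthful reporting is a Bayesian equilibrium. It is individually rational (IR) if every type has a non-negative expected payoff. Its overall cost is $J(m,\Gamma)\triangleq\E[V(\sum_if_i)+\sum_ih_i]$. Let $J_n^*(\Gamma)$ be the least overall cost of an IC and IR mechanism for $n$ sources when $\Gamma$ is known.

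\begin{lemma}[\cite{Myerson,ZAWB}]\label{L1}
For regular $\Gamma$, every IC and IR mechanism satisfies
\begin{align}
J(m,\Gamma)\ge\E\Big[V\Big(\sum_if_i\Big)+\sum_i\phi(c_i)f_i\Big].\label{virtual}
\end{align}
The optimal mechanism minimizes the integrand pointwise over $f_i\in[0,f_{\max}]$ and attains equality. In particular, if $f_{\max}=\infty$, then $J_n^*(\Gamma)=\E[H(\min_{i\le n}\phi(c_i))]$.
\end{lemma}

\subsection{Problem Formulation}

\begin{definition}[Prior-Free Mechanism]
A prior-free mechanism receives the reports of $I=n+k$ sources and $N$ further independent samples from $\Gamma$. Its rules may depend on $g$, $f_{\max}$, $n$, $k$, and $N$, but not on $\Gamma$. It must be IC and IR under every regular $\Gamma$.
\end{definition}

For a fixed $\Gamma$ the samples are just randomization, so \eqref{virtual} applies. The best approximation ratio is
\begin{align}
\mathcal R_g(n,k,N)\triangleq\inf_{m\ \text{prior-free}}\ \sup_{\Gamma\ \text{regular}}\ \frac{J(m,\Gamma)}{J_n^*(\Gamma)}.
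\end{align}
Our lower bounds cover all such mechanisms, including randomized ones. The mechanisms we construct are deterministic, truthful in dominant strategies, and IR for every report profile. The sources therefore need no distributional knowledge either.

\subsection{Impossibility without Extra Sources}

The following priors show where the difficulty lies.

\begin{example}[Hidden Cheap Sources]\label{Ex}
Fix $\ell>0$, $\eta\in(0,1]$, and a small $\epsilon>0$. Under $\Gamma_\eta$, a source is cheap with probability $1-\eta$, with cost uniform on $[\epsilon,2\epsilon]$. Otherwise it is expensive, with cost uniform on $[2\epsilon,2\epsilon+\ell]$.
\end{example}

A cheap source has virtual cost at most $3\epsilon$. An expensive source of cost $2\epsilon+y$ has virtual cost $2\epsilon+2y+d_\eta$, where $d_\eta\triangleq\ell(1-\eta)/\eta$. So $\Gamma_\eta$ is regular for small $\epsilon$. By Lemma \ref{L1} and Jensen's inequality,
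\begin{align}
J_n^*(\Gamma_\eta)\le\eta^nH\Big(d_\eta+\frac{2\ell}{n+1}\Big)+o(1)\qquad\text{as }\epsilon\to0.\label{exopt}
\end{align}
Nearly all of this cost comes from the event that every source is expensive. On that event the reports say nothing about $\eta$, although the right update rate depends on it.

\begin{theorem}\label{T1}
Let $f_{\max}=\infty$. For every $g$, $n\ge1$, and $N\ge0$, we have $\mathcal R_g(n,0,N)=\infty$.
\end{theorem}

The proof is in Appendix \ref{PT1}.

\section{Second-Price Mechanism with Extra Sources}\label{Second}

\subsection{Benchmark Mechanism}

\begin{definition}[Second-Price Mechanism \cite{ZAWB}]
With $I\ge2$ sources, the destination hires the source with the lowest report. It pays the second-lowest report $c_{(2)}$ per update and requests updates at rate $D(c_{(2)})$.
\end{definition}

Ties are broken by index here and below. Truthful reporting is dominant, and the overall cost is $J_I^B(\Gamma)\triangleq\E[H(c_{(2)})]$.

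\subsection{Exact Competition Threshold}

\begin{definition}[Competition Factor]
The competition factor of $g$ is
\begin{align}
\Lambda_g\triangleq\sup_{x>0}\frac{xg(x)}{xg(x)-G(x)}=\sup_{p>0}\frac{H(p)}{pD(p)}\in(1,\infty].
\end{align}
\end{definition}

The two expressions agree under the substitution $D(p)=1/x$. If $D$ vanishes somewhere, then $g$ is bounded and both are infinite. Equivalently, $1-1/\Lambda_g$ is the supremum of the ratio of the average AoI cost $G(x)/x$ to the peak cost $g(x)$.

Because $H$ is concave, the optimal mechanism benefits from the randomness of its virtual cost. The next lemma shows how much extra competition offsets this benefit.

\begin{lemma}\label{L2}
If $\Lambda_g\le\lambda<\infty$, then every non-negative random variable $X$ with finite mean satisfies
\begin{align}
H\Big(\int_0^\infty\Pr(X>z)^\lambda\,dz\Big)\le\E[H(X)].
\end{align}
\end{lemma}

We prove Lemma \ref{L2} in Appendix \ref{PL2}. For power functions $H$, it reduces to a classical inequality for monotone functions \cite{HLP}.

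\begin{theorem}\label{T2}
Let $f_{\max}=\infty$, $n\ge1$, and $I\ge2$. Then
\begin{align}
J_I^B(\Gamma)\le J_n^*(\Gamma)\ \text{ for every regular }\Gamma\qquad\Longleftrightarrow\qquad I\ge\Lambda_gn.
\end{align}
\end{theorem}

The proof is in Appendix \ref{PT2}. To see where the threshold comes from, start with a deterministic cost $p$ and give a small fraction $t$ of the types zero virtual cost. The optimal mechanism saves about $ntH(p)$. The expected second price falls by about $Itp$, which saves about $ItpD(p)$. The theorem says that these perturbations are the worst case.

A convex $g$ satisfies $G(x)\le xg(x)/2$, with equality if $g$ is linear. This gives:

\begin{corollary}
Let $f_{\max}=\infty$. If $g$ is convex, then $J_{2n}^B(\Gamma)\le J_n^*(\Gamma)$ for every regular $\Gamma$. For $g(x)=x$, the number $2n$ cannot be reduced.
\end{corollary}

\subsection{Performance below the Threshold}

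With few extra sources, the second-price mechanism can be far from optimal.

\begin{proposition}\label{P1}
Let $f_{\max}=\infty$, $g(x)=x^\alpha$, $k\ge1$, and $L=1+n/k$. The supremum of $J_{n+k}^B/J_n^*$ over regular priors is at most $2L^{1-\beta}$. If $k\le n$, it is at least $L^{1-\beta}/33$.
\end{proposition}

The proof is in Appendix \ref{PP1}. We next design a mechanism with the best possible order.

\section{Order-Optimal Prior-Free Mechanism}\label{Optimal}

In this section $k\ge1$, and we write
\begin{align}
K\triangleq k+N,\qquad L\triangleq1+n/K.
\end{align}

\subsection{Hedging between Virtual Costs}

In Example \ref{Ex}, a cheap fraction of about $1/K$ escapes all $K$ additional observations with constant probability. A lowest report near $c$ is then consistent with a virtual cost near $c$, and also with one near $Lc$. The destination needs one rate that keeps the AoI cost low in the first case and the payments low in the second.

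\begin{definition}[Hedging Ratio]
For $L\ge1$, let $w(c)\triangleq LcH(c)/H(Lc)$ and
\begin{align}
\rho_g(L)\triangleq\sup_{c>0}\,\min_{f\ge0}\left[\frac{V(f)}{H(c)}+\frac{Lcf}{H(Lc)}\right]=\sup_{c>0}\frac{H(w(c))}{H(c)}.\label{rho}
\end{align}
\end{definition}

By \eqref{facts}, $c\le w(c)\le Lc$. So $H(w(c))/H(c)$ is at most $H(Lc)/H(c)$ and at most $w(c)/c$. The product of these two bounds is $L$, and hence
\begin{align}
1\le\rho_g(L)\le\sqrt L.\label{sqrt}
\end{align}

\subsection{Hedged Mechanism}

For $y>0$, let $U(y)\triangleq\min\{f\ge0:V(f)\le y\}$ be the smallest rate with AoI cost at most $y$.

\begin{definition}[Hedged Mechanism]
Sources $1,\dots,n+1$ are candidates. The other $k-1$ sources are neither hired nor paid. Their reports and the $N$ samples form $K-1$ reference values.

Let $a\le b$ be the two lowest candidate reports, let $R$ be the number of reference values below $b$, and let $s\triangleq1+n(R+1)/K$. For $0<z\le b$, define
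\begin{align}
F(z)\triangleq\begin{cases}U\big(2\rho_g(L)\sqrt{H(z)H(b)}\big),&\text{if }R=0,\\ D(sz),&\text{if }R\ge1.\end{cases}
\end{align}
Only the lowest candidate is hired. Its update rate is $F(a)$ and its payment rate is $aF(a)+\int_a^bF(z)\,dz$.
\end{definition}

When $R\ge1$, the references indicate how many cheaper types there are, and the mechanism inflates the winner's cost accordingly. When $R=0$, it hedges. The geometric mean lets the rate rise when the winner is much cheaper than the runner-up, but slowly enough to keep the winner's rent small.

The function $F$ is non-increasing and does not depend on the winner's report. A candidate of cost $c$ that wins with report $a$ earns $(a-c)F(a)+\int_a^bF$. This is maximized at $a=c$ if $c\le b$, and is non-positive if $c\ge b$. The other sources are indifferent among all reports. Truthful reporting is therefore weakly dominant and never gives a negative payoff.

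\subsection{Properties of the Hedged Mechanism}

\begin{theorem}\label{T3}
Let $f_{\max}=\infty$. For every $g$, $n\ge1$, $k\ge1$, and $N\ge0$,
\begin{align}
\frac1{11}\,\rho_g\Big(1+\frac n{k+N}\Big)\le\mathcal R_g(n,k,N)\le20\,\rho_g\Big(1+\frac n{k+N}\Big).
\end{align}
The hedged mechanism satisfies the upper bound.
\end{theorem}

We prove Theorem \ref{T3} in Appendix \ref{PT3}. It shows that, up to a constant factor, guarding against all regular priors is no harder than the two-case problem in \eqref{rho}.

For fixed $c$, \eqref{facts} gives $w(c)\to\infty$ as $L\to\infty$, so $\liminf_{L\to\infty}\rho_g(L)\ge H(1)/H(c)$. Letting $c\to0$ shows that $\rho_g(L)\to\infty$ for every $g$. Theorems \ref{T1}--\ref{T3} therefore imply:

\begin{corollary}
Fix $g$ and let $f_{\max}=\infty$. As $n$ grows, $\mathcal R_g(n,k,N)$ stays bounded if and only if $k\ge1$ and $k+N=\Omega(n)$. If $\Lambda_g<\infty$, the least number of extra sources with which some prior-free mechanism without samples matches $J_n^*$ under every regular prior is $\Theta(n)$.
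\end{corollary}

\section{General Update Frequency Constraint}\label{Cap}

Now let all sources have the same limit $f_{\max}<\infty$, which also applies in $J_n^*$. The destination may then need several sources. We normalize $f_{\max}=1$ by replacing $V(f)$ with $V(f_{\max}f)$ and $c_i$ with $f_{\max}c_i$. This preserves regularity and $\Lambda_g$, and changes \eqref{power} only by a constant factor. The functions $H$ and $D$ still refer to the unconstrained problem.

\begin{definition}[Uniform-Price Mechanism]
Start with all $I\ge2$ sources active, at a price $p$ above all reports with $D(p)<I-1$. Lower $p$ continuously. A source leaves when $p$ reaches its report, and tied sources leave one at a time. Stop as soon as $D(p)\ge A-1$, where $A$ is the number of active sources. The active sources share the rate $D(p)$ equally and receive $p$ per update.
\end{definition}

At the stopping time $D(p)\le A$, so the outcome is feasible. Fix the other reports, and let $\pi$ be the stopping price if source $i$ never leaves. A report below $\pi$ gets source $i$ hired at price $\pi$ and at a rate independent of the report. A report above $\pi$ gets it nothing. So truthful reporting is dominant and IR.

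\begin{theorem}\label{T4}
Let $f_{\max}<\infty$ and $\Lambda_g<\infty$. With $I\ge32\Lambda_g^2n$ sources, the uniform-price mechanism has overall cost at most $J_n^*(\Gamma)$ for every regular $\Gamma$.
\end{theorem}

\begin{theorem}\label{T5}
Let $f_{\max}<\infty$, $g(x)=x^\alpha$, and $k\ge1$. Then
\begin{align}
\frac1{11}\Big(1+\frac nk\Big)^{\frac\alpha{(1+\alpha)^2}}\le\mathcal R_g(n,k,0)\le\big(3+4^{1+\alpha}\big)\Big(1+\frac nk\Big)^{\frac\alpha{(1+\alpha)^2}}.
\end{align}
\end{theorem}

The proofs are in Appendices \ref{PT4} and \ref{PT5}. The upper bound in Theorem \ref{T5} comes from a weighted Vickrey--Clarke--Groves mechanism. It runs the complete-information policy after multiplying every report by $(1+n/k)^{1/(1+\alpha)}$.

\section{Performance Comparison}\label{PC}

Table \ref{Tab} evaluates the guarantees for common AoI costs when $f_{\max}=\infty$.

\begin{table}[ht]
\centering
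\caption{Competition factors and hedging ratios.}\label{Tab}
\begin{tabular}{lcc}
\toprule
AoI cost $g(x)$&$\Lambda_g$&$\rho_g(L)$\\
\midrule
$x$&$2$&$L^{1/4}$\\
$x^\alpha$&$1+1/\alpha$&$L^{\alpha/(1+\alpha)^2}$\\
$1-e^{-x}$&$\infty$&$\Theta(L^{1/3})$\\
$1-e^{-x^\alpha}$&$\infty$&$\Theta(L^{\alpha/(1+2\alpha)})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Power AoI Cost}

By \eqref{power}, $w(c)=L^{1-\beta}c$ and $\rho_g(L)=L^{\beta(1-\beta)}$. The exponent is largest at $\alpha=1$, so linear AoI is the hardest power cost. With one extra source and no samples, the second-price mechanism then has worst-case ratio $\Theta(n^{1/2})$, while the best ratio is $\Theta(n^{1/4})$. The good performance of the second-price mechanism observed in \cite{ZAWB} for many similar sources thus depends on the prior. Theorem \ref{T2} gives the market size at which it holds for all regular priors.

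\subsection{Bounded AoI Cost}

Up to scaling, $1-e^{-x}$ is the mean squared error in estimating an Ornstein--Uhlenbeck process from a sample of age $x$. More generally, let $g(x)=1-e^{-x^\alpha}$. Since $g(x/2)/2\le V(1/x)\le g(x)$, the function $H$ is within constant factors of $\min\{p^\beta,1\}$, with constants depending on $\alpha$. By \eqref{facts}, replacing $H$ with this function changes \eqref{rho} by at most a constant factor.

After the replacement, $H(w(c))/H(c)$ equals $L^{\beta(1-\beta)}$ for $c\le1/L$, equals $\min\{L^\beta c^{\beta^2},c^{-\beta}\}$ for $1/L\le c\le1$, and equals $1$ for $c\ge1$. Its maximum is $L^{\beta/(1+\beta)}=L^{\alpha/(1+2\alpha)}$. Taking $\alpha$ large, which approximates a deadline, shows that the exponent in \eqref{sqrt} cannot be improved in general.

\section{Conclusions}\label{Conc}

We have studied fresh data acquisition from sources whose i.i.d.\ regular cost distribution is unknown. Without frequency limits, we found the exact market size at which the second-price mechanism matches the Bayesian optimum. We also determined, up to absolute constants, the best ratio of any truthful mechanism for every number of extra sources and samples. Under a common frequency limit, a linear competition bound still holds when $\Lambda_g<\infty$, as does the sample-free rate for power costs.

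Three problems remain open. The first is the exact competition threshold over all truthful mechanisms, which we have found only up to a constant factor and only when $\Lambda_g<\infty$. The second is the best ratio for irregular or non-identical priors. The third is the best ratio under frequency limits for general AoI costs or with samples.

\appendices

\section{Quantile Representation}\label{Quant}

For a regular $\Gamma$ and $q\in(0,1)$, let
\begin{align*}
c(q)\triangleq\Gamma^{-1}(q),\qquad\varphi(q)\triangleq\phi(c(q)),\qquad\psi(q)\triangleq H(\varphi(q)).
\end{align*}
All three are non-decreasing. For a non-negative function $\xi$, write $\bar\xi(q)\triangleq q^{-1}\int_0^q\xi$. The derivative of $z\Gamma(z)$ is $\phi(z)\gamma(z)$, so $c(q)=\bar\varphi(q)$.

Let $q_{j:I}$ be the $j$-th smallest of $I$ independent uniform variables on $[0,1]$. When $f_{\max}=\infty$, Lemma \ref{L1} gives
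\begin{align}
J_n^*=\E[\psi(q_{1:n})]=n\int_0^1\psi(q)(1-q)^{n-1}dq,\label{opt}
\end{align}
which is non-increasing in $n$. The density of $q_{2:I}$ is $I(I-1)q(1-q)^{I-2}$. Changing the order of integration yields
\begin{align}
\E[\bar\xi(q_{2:I})]=\E[\xi(q_{1:I})].\label{shift}
\end{align}

\begin{lemma}\label{L3}
For all $s\ge0$ and $q\in(0,1)$, we have $H(s\,c(q))\le\psi(q)+s\bar\psi(q)$.
\end{lemma}

\begin{proof}
Let $\kappa=\psi(q)/\varphi(q)$. By \eqref{facts}, $H(p)\ge\kappa p$ for $p\le\varphi(q)$. Averaging over the quantiles below $q$ gives $\bar\psi(q)\ge\kappa c(q)$. Also $H(p)\le\max\{\psi(q),\kappa p\}$ for every $p$. Take $p=s\,c(q)$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{PT1}

Suppose that a prior-free mechanism with $n$ sources has a finite ratio $r$. We use the priors of Example \ref{Ex}. First choose $\ell$ so small that $2^NrH(2\ell)<V(1)$. Then choose $\eta\in(0,1)$ so small that
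\begin{align*}
rH(d_\eta+\ell)<(1-\eta)^Nd_\eta.
\end{align*}
This is possible because $d_\eta\to\infty$ as $\eta\to0$ and $H(p)/p\to0$.

Consider the event that all $n$ sources are expensive and all $N$ samples are cheap. Conditional on it, the mechanism's input has the same law under $\Gamma_{1/2}$ and $\Gamma_\eta$. Let $\bar f$ be the conditional mean of $\sum_if_i$. The integrand in \eqref{virtual} is non-negative, so we may restrict it to this event. With \eqref{exopt} and the convexity of $V$, the two priors give
\begin{align*}
2^{-n-N}V(\bar f)&\le r\,2^{-n}H(2\ell)+o(1),\\
\eta^n(1-\eta)^Nd_\eta\bar f&\le r\,\eta^nH(d_\eta+\ell)+o(1).
\end{align*}
For small $\epsilon$, the first inequality gives $V(\bar f)<V(1)$, so $\bar f>1$. The second gives $\bar f<1$, a contradiction.\hfill$\square$

\section{Proof of Lemma \ref{L2}}\label{PL2}

Fix $a\ge0$ and let $H_a(z)=H(a+z)-H(a)$. For $z>0$, concavity and the definition of $\Lambda_g$ give
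\begin{align*}
\frac{H_a(z)}z\le\frac{H(a+z)}{a+z}\le\lambda D(a+z)=\lambda H_a'(z).
\end{align*}
Hence $z^{-1/\lambda}H_a(z)$ is non-decreasing, and $H_a(\theta^\lambda z)\le\theta H_a(z)$ for $\theta\in[0,1]$. That is, for all $b\ge a$,
\begin{align}
H\big(a+\theta^\lambda(b-a)\big)\le(1-\theta)H(a)+\theta H(b).\label{two}
\end{align}

Write $v(X)=\int_0^\infty\Pr(X>z)^\lambda dz$. We first treat $X$ with finitely many values, by induction on their number. Equality holds if $X$ is constant. Otherwise, let $a$ be the least value of $X$, let $\theta=\Pr(X>a)$, and let $X'$ have the law of $X$ given $X>a$. Then $v(X)=a+\theta^\lambda(v(X')-a)$. By \eqref{two} and the induction hypothesis,
\begin{align*}
H(v(X))\le(1-\theta)H(a)+\theta\,\E[H(X')]=\E[H(X)].
\end{align*}
For general $X$, take finitely valued variables increasing to $X$ and apply monotone convergence to both sides.\hfill$\square$

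\section{Proof of Theorem \ref{T2}}\label{PT2}

We first prove sufficiency. Let $\lambda=I/n\ge\Lambda_g$ and $X=\varphi(q_{1:n})$, which has finite mean because $\varphi$ is integrable. By independence, $\Pr(X>z)^\lambda=\Pr(\varphi(q_{1:I})>z)$. Jensen's inequality, \eqref{shift}, and Lemma \ref{L2} give
\begin{align*}
J_I^B\le H\big(\E[c(q_{2:I})]\big)=H\big(\E[\varphi(q_{1:I})]\big)=H\Big(\int_0^\infty\Pr(X>z)^\lambda dz\Big)\le\E[H(X)]=J_n^*.
\end{align*}

We next prove necessity. If $I<\Lambda_gn$, there is a price $p>0$ with $IpD(p)<nH(p)$. For $t\in(0,1)$ and $\epsilon>0$, consider the quantile function
\begin{align*}
c(q)=\epsilon(1+q/2)+p(1-t/q)^+.
\end{align*}
It is positive and Lipschitz, with slope at least $\epsilon/2$. Its virtual cost is $\varphi(q)=(qc(q))'=\epsilon(1+q)+p\mathbf 1\{q>t\}$, so the prior is regular. As $\epsilon\to0$,
\begin{align*}
J_n^*\to(1-t)^nH(p),\qquad J_I^B\to\E\big[H\big(p(1-t/q_{2:I})^+\big)\big].
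\end{align*}

Now let $t\to0$. The first limit is $H(p)-tnH(p)+o(t)$. For the second, the quotient $[H(p)-H(p(1-t/q)^+)]/t$ tends to $pD(p)/q$, and by concavity it lies between $0$ and $H(p)/q$. Since $\E[1/q_{2:I}]=I$, dominated convergence shows that the second limit is $H(p)-tIpD(p)+o(t)$. Choosing first $t$ and then $\epsilon$ small gives $J_I^B>J_n^*$.\hfill$\square$

\section{Proof of Proposition \ref{P1}}\label{PP1}

Let $I=n+k$, so that $L=I/k$. Given that at most one of $I$ uniform variables is below $t$, symmetry shows that none of the first $n$ is below $t$ with probability at least $k/I$. Thus $\Pr(q_{2:I}>t)\le L\Pr(q_{1:n}>t)$. As $\psi$ is non-negative and non-decreasing, $\E[\psi(q_{2:I})]\le LJ_n^*$. By Lemma \ref{L3} and \eqref{shift},
\begin{align*}
L^\beta J_I^B=\E[H(Lc_{(2)})]\le LJ_n^*+LJ_I^*\le2LJ_n^*.
\end{align*}
This is the upper bound.

For the lower bound, let $k\le n$, so that $L\ge2$. Take Example \ref{Ex} with $\ell=n$ and $\eta=k/(k+1)$. Then $d_\eta=L-1$, and \eqref{exopt} gives $J_n^*\le\eta^nH(3L/2)+o(1)$. Exactly one source is cheap with probability $I(1-\eta)\eta^{I-1}=L\eta^{n+k}\ge L\eta^n/e$. Given this event, a union bound shows that $c_{(2)}<1/4$ with probability at most $(I-1)/(4n)\le1/2$. Hence $J_I^B\ge L\eta^nH(1/4)/(2e)$. As $\epsilon\to0$, the ratio is at least $L(6L)^{-\beta}/(2e)\ge L^{1-\beta}/33$.\hfill$\square$

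\section{Proof of Theorem \ref{T3}}\label{PT3}

Write $\rho=\rho_g(L)$.

\subsection{Upper Bound}

Let $q_1<q_2$ be the two lowest quantiles of the $n+1$ candidates, so that $a=c(q_1)$ and $b=c(q_2)$. Their joint density is $(n+1)n(1-q_2)^{n-1}$. Given $(q_1,q_2)$, the count $R$ is binomial with parameters $K-1$ and $q_2$.

\emph{Step 1: the payment rate is at most $2\rho H(sb)/s$.} Since $F$ is non-increasing, the payment rate is at most $\int_0^bF$. If $R\ge1$, this integral equals $H(sb)/s$.

Suppose that $R=0$, so that $s=L$. For every $c>0$, we have $V(D(w(c)))\le H(w(c))\le\rho H(c)$. Therefore
\begin{align}
U(\rho H(c))\le D(w(c))\le\frac{H(w(c))}{w(c)}\le\frac{\rho H(Lc)}{Lc}.\label{Ubound}
\end{align}
Set $z_0=b$, and for $j\ge1$ choose $z_j$ with $H(z_j)=2^{-j}H(b)$. These points decrease to $0$. For $z\in[z_{2j+2},z_{2j}]$ we have $2\sqrt{H(z)H(b)}\ge H(z_j)$, so \eqref{Ubound} gives $F(z)\le\rho H(Lb)/(Lz_j)$. By \eqref{facts}, $z_{2j}/z_j\le H(z_{2j})/H(z_j)=2^{-j}$. Hence
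\begin{align*}
\int_0^bF(z)\,dz\le\frac{\rho H(Lb)}L\sum_{j\ge0}\frac{z_{2j}}{z_j}\le\frac{2\rho H(Lb)}L.
\end{align*}

\emph{Step 2: the expected payment rate is at most $6\rho J_n^*$.} The binomial law gives
\begin{align*}
\E\Big[\frac1{R+1}\,\Big|\,q_2\Big]=\frac{1-(1-q_2)^K}{Kq_2},\qquad\text{so}\qquad\E\Big[\frac1s\,\Big|\,q_2\Big]\le\frac1{nq_2}.
\end{align*}
By Lemma \ref{L3}, \eqref{opt}, and \eqref{shift},
\begin{align*}
\E\Big[\frac{H(sb)}s\Big]\le\E\Big[\frac{\psi(q_2)}{nq_2}\Big]+\E[\bar\psi(q_2)]=\frac{n+1}nJ_n^*+J_{n+1}^*\le3J_n^*.
\end{align*}
The claim now follows from Step 1.

\emph{Step 3: the event $R\ge1$ contributes at most $6J_n^*$ to the AoI cost.} On this event, Lemma \ref{L3} bounds the AoI cost by
\begin{align*}
V(D(sa))\le H(sa)\le\psi(q_1)+(1+2nR/K)\bar\psi(q_1).
\end{align*}
We have $\E[R/K\mid q_1]\le\E[q_2\mid q_1]\le q_1+1/(n+1)$ and $\bar\psi\le\psi$. So the contribution is at most
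\begin{align*}
4\,\E[\psi(q_1)]+2n\,\E[q_1\bar\psi(q_1)]=4J_{n+1}^*+2n\int_0^1\psi(q)(1-q)^{n+1}dq\le6J_n^*.
\end{align*}

\emph{Step 4: the event $R=0$ contributes at most $8\rho J_n^*$ to the AoI cost.} On this event the AoI cost is at most $2\rho\sqrt{H(a)H(b)}\le2\rho\sqrt{\psi(q_1)\psi(q_2)}$. We use a weighted mean inequality, as in Schur's test. With $y_i=1-q_i$,
\begin{align*}
2\sqrt{\psi(q_1)\psi(q_2)}\le(y_1/y_2)^{n/2}\psi(q_1)+(y_2/y_1)^{n/2}\psi(q_2).
\end{align*}
The density of $(y_1,y_2)$ is $(n+1)ny_2^{n-1}$ on $0<y_2<y_1<1$. In each term we integrate out the variable on which $\psi$ does not depend:
\begin{align*}
\int_0^{y_1}y_2^{n-1}(y_1/y_2)^{n/2}dy_2&=\frac2ny_1^n\le\frac2ny_1^{n-1},\\
\int_{y_2}^1y_2^{n-1}(y_2/y_1)^{n/2}dy_1&\le y_2^{n-1}\int_{y_2}^1(y_2/y_1)^{n/2}\frac{dy_1}{y_1}\le\frac2ny_2^{n-1}.
\end{align*}
By \eqref{opt}, $\E[2\sqrt{\psi(q_1)\psi(q_2)}]\le4(n+1)J_n^*/n\le8J_n^*$.

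Adding Steps 2--4 and using $\rho\ge1$ gives an overall cost of at most $20\rho J_n^*$.

\subsection{Lower Bound}

Let a prior-free mechanism have a finite ratio $r$. Under the uniform prior on $[c,c+\epsilon]$, its cost is at least $H(c)$ by \eqref{virtual}, while $J_n^*\le H(c+2\epsilon)$. So $r\ge1$. By \eqref{sqrt}, this settles the case $L<2$.

Let $L\ge2$ and fix $c>0$. In Example \ref{Ex}, take $\ell=nc$ and compare $\Gamma_1$ with $\Gamma_\eta$ for $\eta=K/(K+1)$. Then $d_\eta=(L-1)c\ge Lc/2$ and $\eta^K\ge1/e$. By \eqref{exopt} and \eqref{facts},
\begin{align}
J_n^*(\Gamma_1)\le2H(c)+o(1),\qquad J_n^*(\Gamma_\eta)\le\tfrac32\eta^nH(Lc)+o(1).\label{twoopt}
\end{align}

Let $\bar f$ be the mean of $\sum_if_i$ under $\Gamma_1$. Under $\Gamma_\eta$, all $n+K$ reports and samples are expensive with probability $\eta^{n+K}$. Conditional on this event, they have the same law as under $\Gamma_1$. Hence \eqref{virtual} gives $J(m,\Gamma_1)\ge V(\bar f)$ and $J(m,\Gamma_\eta)\ge\eta^{n+K}d_\eta\bar f$. With \eqref{twoopt}, we obtain
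\begin{align*}
\frac{V(\bar f)}{H(c)}+\frac{Lc\bar f}{H(Lc)}\le(2+3e)r+o(1).
\end{align*}
The left side is at least $H(w(c))/H(c)$. Letting $\epsilon\to0$ and taking the supremum over $c$ gives $\rho\le(2+3e)r\le11r$.\hfill$\square$

\section{Proof of Theorem \ref{T4}}\label{PT4}

Recall that $f_{\max}=1$, and write $\Lambda=\Lambda_g$. Since $\Lambda<\infty$, the demand $D$ is positive and strictly decreasing.

\emph{Step 1: the constrained optimum.} For a non-empty vector $\bs p$ of positive prices, let $\nu_{\bs p}(z)$ count its entries that are at most $z$. We claim that
\begin{align}
W(\bs p)\triangleq\min_{0\le f_i\le1}\Big[V\Big(\sum_if_i\Big)+\sum_ip_if_i\Big]=\int_0^\infty\big(D(z)-\nu_{\bs p}(z)\big)^+dz.\label{W}
\end{align}
Let $z^*$ be the point where the decreasing function $D-\nu_{\bs p}$ changes sign. Since $V(f)\ge H(z^*)-z^*f$, the minimum is at least $H(z^*)-\sum_i(z^*-p_i)^+$, which equals the integral. Filling the cheapest sources up to the total rate $D(z^*)$ attains this value.

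Let $T(z)=\Pr(\phi(c_i)\le z)$, and let $B_{n,t}$ denote a binomial variable with parameters $n$ and $t$. By Lemma \ref{L1} and \eqref{W},
\begin{align*}
J_n^*=\int_0^\infty S(z)D(z)\,dz,\qquad S(z)\triangleq\E\big[(1-B_{n,T(z)}/D(z))^+\big].
\end{align*}
The function $S$ is non-increasing and right-continuous. It equals $1$ near $0$ and equals $(1-T(z))^n$ for large $z$. So it is the survival function of a variable $X$ with finite mean, and $J_n^*=\E[H(X)]$. By Lemma \ref{L2},
\begin{align}
H(u)\le J_n^*,\qquad u\triangleq\int_0^\infty S(z)^\Lambda dz\in(0,\infty).\label{u}
\end{align}
We also record that
\begin{align}
S(z)\ge\max\{(1-T(z))^n,\ 1-nT(z)/D(z)\}.\label{Slow}
\end{align}

\emph{Step 2: a binomial comparison.} Let $a=u/2$, $j=\lceil D(a)\rceil$, and $\sigma(t)=\E[(1-B_{I,t}/j)^+]$. We show that $j<I$ and
\begin{align}
\sigma(T(z))\le S(z)^{2\Lambda},\qquad\forall z>0.\label{sigma}
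\end{align}
If $j=1$, then $\sigma(t)=(1-t)^I$, and \eqref{sigma} follows from \eqref{Slow}.

Let $j\ge2$ and $\delta=D(2u)$. Then $j\le2D(a)\le4H(2u)/u\le8\Lambda\delta$. The definition of $u$ gives $S(2u)^\Lambda\le1/2$, so Bernoulli's inequality and \eqref{Slow} give $nT(2u)\ge\delta/(2\Lambda)$. Put $t=T(z)$ and consider two cases.

If $nt<\delta/(2\Lambda)$, then $z<2u$, so $S(z)\ge1-nt/\delta\ge e^{-2nt/\delta}$. Moreover,
\begin{align*}
\sigma(t)\le\E\big[(1-1/j)^{B_{I,t}}\big]\le e^{-It/j}\le e^{-4\Lambda nt/\delta},
\end{align*}
which proves \eqref{sigma} in this case.

If $nt\ge\delta/(2\Lambda)$, then $It/2\ge8\Lambda\delta\ge j$. This case occurs at $z=2u$, so $j\le I/2$. If $t=1$, then $\sigma(t)=0$. If $t<1$, we use the Chernoff--Hoeffding bound $\Pr(B_{I,t}\le It/2)\le e^{-I\,\mathrm{kl}(t/2,\,t)}$ \cite{Hoeffding}, where $\mathrm{kl}$ is the binary relative entropy. We have
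\begin{align*}
\mathrm{kl}(t/2,t)=\int_{t/2}^t\frac{y-t/2}{y(1-y)}\,dy\ge\frac13\int_{3t/4}^t\frac{dy}{1-y}\ge\frac1{12}\ln\frac1{1-t}.
\end{align*}
Thus $\sigma(t)\le(1-t)^{I/12}\le(1-t)^{2\Lambda n}$, and \eqref{Slow} again gives \eqref{sigma}.

\emph{Step 3: the expected price.} Let $p^*$ be the stopping price. At any price $p>\max\{a,c_{(j+1)}\}$, at least $j+1$ sources are active and $D(p)<j$. Hence $p^*\le a+(c_{(j+1)}-a)^+$. Since $c=\bar\varphi$,
\begin{align*}
(c(q)-a)^+\le\frac1q\int_0^q(\varphi(y)-a)^+dy=\int_a^\infty(1-T(z)/q)^+dz.
\end{align*}
Given $q_{j+1:I}$, the $j$ lower quantiles are distributed as independent uniform points below it. The fraction of them above $t$ is $(1-B_{I,t}/j)^+$, where $B_{I,t}$ counts the quantiles below $t$. So $\E[(1-t/q_{j+1:I})^+]=\sigma(t)$.

Let $\theta=S(a)^\Lambda$. By \eqref{sigma} and the monotonicity of $S$,
\begin{align*}
\E[p^*]\le a+\int_a^\infty S(z)^{2\Lambda}dz\le a+\theta(u-a\theta)=a\big(1+\theta(2-\theta)\big)\le u.
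\end{align*}
The overall cost is $\E[H(p^*)]$. By Jensen's inequality and \eqref{u}, it is at most $H(u)\le J_n^*$.\hfill$\square$

\section{Proof of Theorem \ref{T5}}\label{PT5}

Let $f_{\max}=1$, $L=1+n/k$, and $M=L^{1-\beta}$, so that $\rho_g(L)=M^\beta$.

We first prove the lower bound. Capping the rate $D(p)$ at $1$ raises $V(f)+pf$ by at most $V(1)$. By Lemma \ref{L1}, the limit therefore raises $J_n^*$ by at most $V(1)$. The lower-bound argument of Appendix \ref{PT3} then applies with this constant added to each upper bound on $J_n^*$. Let $c\to\infty$ with $n$ and $k$ fixed. The constant becomes negligible because $H(c)\to\infty$, while $H(w(c))/H(c)=M^\beta$ for every $c$. Hence the ratio is at least $M^\beta/11$.

For the upper bound, choose rates that attain $W(M\bs c)$ in \eqref{W}, and pay
\begin{align*}
h_i=c_if_i+\big[W(M\bs c_{-i})-W(M\bs c)\big]/M,
\end{align*}
where $\bs c$ is the vector of reports. Up to a term independent of its report, source $i$'s payoff is $-1/M$ times the objective $V(\sum_jf_j)+M\sum_jc_jf_j$, evaluated at its true cost. So truthful reporting is dominant. It is IR because $W(M\bs c_{-i})\ge W(M\bs c)$.

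Write $\nu=\nu_{M\bs c}$. By \eqref{W},
\begin{align*}
\sum_i\big[W(M\bs c_{-i})-W(M\bs c)\big]=\int_0^\infty\nu(z)\big[(D(z)-\nu(z)+1)^+-(D(z)-\nu(z))^+\big]dz.
\end{align*}
The integrand is at most $\nu(z)$, and it vanishes unless $1\le\nu(z)<D(z)+1$. We split this set into two parts.

Where $D(z)\le1$, we have $\nu(z)=1$ and the integrand equals $D(z)$. This part contributes at most $H(Mc_{(2)})$.

Where $D(z)>1$, we have $\nu(z)<2D(z)$. With $C=4^{1+\alpha}$, \eqref{power} gives $D(z/C)=4D(z)$, so $D(z/C)-\nu(z/C)\ge\nu(z)$. By \eqref{W}, this part contributes at most $CW(M\bs c)$.

Since $M\ge1$, the realized overall cost is at most
\begin{align*}
(1+C)W(M\bs c)+H(Mc_{(2)})/M.
\end{align*}
Multiplying the rates that attain $W(\bs c)$ by $M^{\beta-1}\le1$ shows that $W(M\bs c)\le M^\beta W(\bs c)$. Also $\E[W(\bs c)]\le J_n^*$, because $c_i\le\phi(c_i)$ and $I\ge n$. Finally, the frequency limit can only raise $J_n^*$, so Proposition \ref{P1} gives
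\begin{align*}
\E[H(Mc_{(2)})]/M=M^{\beta-1}\E[H(c_{(2)})]\le2M^\beta J_n^*.
\end{align*}
The overall cost is therefore at most $(3+C)M^\beta J_n^*$.\hfill$\square$

\end{document}
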